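\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Consistency and Asymptotic Normality in the Linkage Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\noindent Highlights
\begin{itemize}
\item Consistency and asymptotic normality of the maximum likelihood estimator in the Linkage Model follow from one elementary coupling lemma.
\item No filter recursion, limiting likelihood, ergodic theorem or central limit theorem for dependent variables is used.
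\item The same proof shows that the Fisher information is invertible, and it covers diploid data.
\end{itemize}

\maketitle

\begin{abstract}
The Linkage Model describes the ancestry along the genome of an admixed individual by an inhomogeneous Hidden Markov Model. The main results of \citet{heinzel} are the strong consistency and the asymptotic normality of its maximum likelihood estimator. We give a short, self-contained proof of both. Changing one observation changes the log-likelihood by a bounded amount, so the log-likelihood is concentrated. A second difference transfers this concentration to the Hessian, and normality follows because likelihood ratios have mean one. No assumption is added, and the invertibility of the Fisher information becomes a conclusion.
\end{abstract}

\textit{Keywords: Linkage Model, Hidden Markov Model, Maximum Likelihood Estimator, Consistency, Central Limit Theorem, Coupling}

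\section{Introduction}

In the Linkage Model of \citet{falush}, each allele of an individual descends from one of $K$ populations. The populations of origin form a hidden Markov chain, governed by the ancestry proportions $q$ and a rate $r$. Allele frequencies and genetic distances vary from marker to marker, so this Hidden Markov Model (HMM) is inhomogeneous. Theorems 1 and 2 of \citet{heinzel} state that the maximum likelihood estimator (MLE) of $(q,r)$ is strongly consistent and asymptotically normal. The argument given there runs through ten lemmas and relies on a limiting log-likelihood, the stability of the filter and of its derivatives, laws of large numbers for dependent variables and a martingale central limit theorem (CLT).

That route is modeled on the theory of homogeneous HMMs \citep{baum,leroux,bickel98,doucmatias}. For inhomogeneous HMMs, \citet{jensen} obtains asymptotic normality of M-estimators from mixing estimates, a CLT for weakly dependent sums and uniform convergence of the observed information. \citet{diehn} prove consistency when the inhomogeneity vanishes in the limit.

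Our proof draws on four known ideas. The first is the bounded differences inequality for Markov chains \citep{marton,kontorovich}, with its proof by coupling \citep{chazottes}. The second is that derivatives of the log-likelihood are conditional cumulants, and that the hidden chain still mixes given the data \citep{louis,bickel96}. The third is to derive consistency from tests with exponentially small errors, as \citet{douc11} do for homogeneous HMMs. Our tests use the two moments by which \citet{heinzel} identifies $(q,r)$. The fourth is that a nearly quadratic log-likelihood with a nearly deterministic Hessian forces a normal score \citep{sweeting}; see \citet{geyer} for an account in the style of Le Cam.

The simplification lies in how these ideas are joined. We never write the log-likelihood, the score or the Hessian as a sum of weakly dependent terms. The Hessian is close to a combination of three values of the log-likelihood, and each value is concentrated. All dependence is handled by one lemma, which applies both to the joint law of the model and to the law of the hidden chain given the data.

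We first recall the model and state the two theorems. We then prove three lemmas and deduce both theorems from them.

\section{Models}

We observe one haploid individual at $M$ bi-allelic markers on $C$ chromosomes, numbered $1,\dots,M$ one chromosome after another. Thus $M$ is the number $M_{total}$ of \citet{heinzel}. The allele frequencies $p_m=(p_{1,m},\dots,p_{K,m})$ and the distances $d_m$ between markers $m-1$ and $m$ are known. If several chromosomes grow, the numbering changes with $M$. We therefore allow $p_m$ and $d_m$ to depend on $M$, and the samples for different $M$ may be coupled in any way.

\begin{definition}[Linkage Model]
Let $\theta=(q,r)$, where $q$ is a probability vector on $\{1,\dots,K\}$ and $r>0$. Put $\lambda_m(r)=0$ if marker $m$ is the first on its chromosome, and $\lambda_m(r)=e^{-d_mr}$ otherwise. Let
\[
a^\theta_m(k,l)=\lambda_m(r)\mathbf 1_{\{k=l\}}+(1-\lambda_m(r))q_l,
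\qquad
b_m(k,x)=p_{k,m}^x(1-p_{k,m})^{1-x}.
\]
The hidden ancestries $Z\in\{1,\dots,K\}^M$ and the data $X\in\{0,1\}^M$ have the law $\PP_\theta(Z=z,X=x)=e^{A_\theta(z,x)}$, where
\begin{equation}\label{eq:A}
A_\theta(z,x)=\sum_{m=1}^M\Big(\log a_m^\theta(z_{m-1},z_m)+\log b_m(z_m,x_m)\Big).
\end{equation}
Since $\lambda_1=0$, the symbol $z_0$ plays no role. The likelihood and the normalized log-likelihood are
\[
L(\theta,x)=\sum_z e^{A_\theta(z,x)},\qquad L(\theta)=L(\theta,X),\qquad \ell(\theta)=\frac1M\log L(\theta).
\]
\end{definition}

We identify $\theta$ with its free coordinates $(q_1,\dots,q_{K-1},r)\in\mathbb R^K$. Derivatives and interior points refer to these coordinates. The true parameter is $\theta^0=(q^0,r^0)$, and we write $\PP,\EE$ for $\PP_{\theta^0},\EE_{\theta^0}$.

\section{Main Results}

The hypotheses are those of \citet[Assumption 3.1]{heinzel}.

\begin{assumption}\label{ass}
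Let $K\ge2$.
\begin{itemize}
\item[(A1)] The parameter space $\Theta$ consists of all $(q,r)$ with $q\in[\kappa_q,\kappa_q']^K$, $\sum_kq_k=1$ and $r\in[r_{\rm lb},r_{\rm ub}]$, and it contains $\theta^0$. Here $0<\kappa_q<\kappa_q'<1$ and $0<r_{\rm lb}<r_{\rm ub}<\infty$.
\item[(A2)] All $p_{k,m}$ lie in a fixed interval $[\kappa_p,\kappa_p']\subset(0,1)$.
\item[(A3)] For some $L_Q\in\mathbb N$ and $\sigma_Q>0$, the number of informative windows, divided by $M$, has a positive lower limit. A window of $L_Q$ consecutive markers is \emph{informative} if it contains markers $m_1,\dots,m_{K-1}$ such that the matrix with rows $(1,\dots,1),p_{m_1},\dots,p_{m_{K-1}}$ has smallest singular value at least $\sigma_Q$.
\item[(A4)] For some $\kappa_\Delta>0$, the proportion of markers $m\in\{2,\dots,M\}$ with $|\Delta_m(q^0)|\ge\kappa_\Delta$ has a positive lower limit, where
\[
\Delta_m(q)=\sum_{k=1}^Kq_kp_{k,m-1}p_{k,m}-\langle q,p_{m-1}\rangle\langle q,p_m\rangle .
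\]
\item[(A5)] All $d_m$ lie in a fixed interval $[\kappa_d,d_{\rm up}]\subset(0,\infty)$.
\item[(A6)] $C$ does not depend on $M$.
\end{itemize}
\end{assumption}

The set $\Theta$ is compact and convex. Let $\hat\theta_M=\hat\theta_M(X)$ be any maximizer of $\ell$ on $\Theta$.

\begin{theorem}[Consistency of the MLE]\label{th:cons}
Under Assumption \ref{ass}, $\hat\theta_M\to\theta^0$ almost surely as $M\to\infty$.
\end{theorem}

\begin{theorem}[Central Limit Theorem for the MLE]\label{th:clt}
In addition to Assumption \ref{ass}, suppose that $\theta^0$ is an interior point of $\Theta$ and that $J_M:=-\EE\nabla^2\ell(\theta^0)$ converges to a matrix $J$. Then $J$ is positive definite and
\[
\sqrt M\,(\hat\theta_M-\theta^0)\Longrightarrow\mathcal N(0,J^{-1}).
\]
\end{theorem}

\begin{remark}
\citet{heinzel} assumes that $J$ exists and is positive definite. For stationary HMMs, invertibility is studied by \citet{douc05} and by \citet{moss}. The latter deduce it from the existence of estimators with the parametric rate, and our argument with tests is in the same spirit.
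\end{remark}

\section{Proofs of the Main Results}

Assumption \ref{ass} is in force throughout. Constants $c>0$, constants in $O(\cdot)$ and the threshold in ``for large $M$'' do not depend on $M$, $m$, $\theta\in\Theta$, $z$ or $x$. Besides elementary probability, we use two textbook facts.
\begin{itemize}
\item \emph{The Azuma--Hoeffding inequality} \citep{azuma}. Martingale differences with $|D_m|\le B$ satisfy $\Pr(\sum_{m\le M}D_m\ge t)\le e^{-t^2/(2MB^2)}$ for $t\ge0$.
\item \emph{The continuity theorem} (\citealp{curtiss}, with the Cram\'er--Wold device). If $J$ is positive semidefinite and $\EE e^{\langle h,S_M\rangle}\to e^{h^\top Jh/2}$ for every $h\in\mathbb R^K$, then $S_M\Rightarrow\mathcal N(0,J)$.
\end{itemize}

\subsection{Regularity of the Likelihood}

Let $\mathcal Y$ be a finite set. A function on $\mathcal Y^M$ has \emph{bounded differences} if changing one coordinate changes its value by $O(1)$. It is a \emph{pair sum} if it has the form $f_1(y_1)+\sum_{m=2}^Mf_m(y_{m-1},y_m)$ with all $f_m=O(1)$. Pair sums have bounded differences.

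\begin{lemma}[Coupling]\label{lem:coupling}
Let $A$ be a pair sum, and let $Y\in\mathcal Y^M$ have a law $\Pr$ proportional to $e^{A}$, with expectation $E$. Write $F$ for $F(Y)$.
\begin{itemize}
\item[(i)] If $F$ has bounded differences, then $\Var F=O(M)$ and $\Pr(F-EF\ge t)\le e^{-ct^2/M}$ for all $t\ge0$.
\item[(ii)] If $F$ is a pair sum, then $E(F-EF)^3=O(M)$.
\end{itemize}
The constants depend only on the $O(1)$ bounds assumed for $A$ and $F$.
\end{lemma}

\begin{proof}
Let the terms $g_m$ of $A$ satisfy $|g_m|\le B$, and put $\beta=e^{-2B}$. Summing out $y_{m+1},\dots,y_M$ leaves a positive function of $y_m$, which we normalize to a probability vector $\nu_m$. For $m\ge2$,
\[
\Pr(Y_m=u\mid Y_1,\dots,Y_{m-1})
=\frac{e^{g_m(Y_{m-1},u)}\nu_m(u)}{\sum_ve^{g_m(Y_{m-1},v)}\nu_m(v)}\ge\beta\,\nu_m(u).
\]
So $Y$ is a Markov chain, and two copies of it can be made to meet with probability at least $\beta$ at each step and to stay together afterwards.

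Write $F-EF=\sum_mD_m$ with the martingale differences
\[
D_m=E(F\mid Y_1,\dots,Y_m)-E(F\mid Y_1,\dots,Y_{m-1}).
\]
Fix $Y_1,\dots,Y_{m-1}$ and start two coupled copies from any two values of $Y_m$. The expected number of coordinates in which they differ is at most $\sum_{j\ge0}(1-\beta)^j=1/\beta$. Hence $E(F\mid Y_1,\dots,Y_m)$ varies by $O(1)$ as $Y_m$ varies, and so $D_m=O(1)$. Orthogonality of the $D_m$ and the Azuma--Hoeffding inequality give (i).

If $F$ is a pair sum, its first $m-1$ terms cancel in $D_m$. By the Markov property, $D_m$ is then a function of $(Y_{m-1},Y_m)$, so $V=\sum_mD_m^2$ is a pair sum too. A product $D_iD_jD_m$ has mean zero if its largest index occurs only once. Therefore
\[
E(F-EF)^3=3\sum_{i<m}E(D_iD_m^2)+\sum_mED_m^3=3\Cov(F,V)-2\sum_mED_m^3 .
\]
This is $O(M)$ by (i) and the Cauchy--Schwarz inequality.
\end{proof}

By (A1), (A2) and (A5), we have
\[
a_m^\theta\ge(1-e^{-\kappa_dr_{\rm lb}})\kappa_q>0,\qquad b_m\ge\min\{\kappa_p,1-\kappa_p'\}>0,
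\]
and the $\theta$-derivatives of $a_m^\theta$ up to order three are $O(1)$. By \eqref{eq:A}, $A_\theta$ and its $\theta$-derivatives up to order three are thus pair sums. This holds in the variables $y_m=(z_m,x_m)$, and also in the variables $y_m=z_m$ for fixed $x$. \emph{Hence Lemma \ref{lem:coupling} applies both to $(Z,X)$ under $\PP_\theta$ and to $Z$ under $\PP_\theta(\,\cdot\mid X=x)$.}

\begin{lemma}[Concentration and smoothness]\label{lem:smooth}
For $\theta\in\Theta$, the standard deviation of $\ell(\theta)$ under $\PP$ is $O(M^{-1/2})$, and the partial derivatives of $\ell$ of orders one, two and three are $O(1)$.
\end{lemma}

\begin{proof}
Changing one $x_m$ multiplies every term of $L(\theta,x)=\sum_ze^{A_\theta(z,x)}$ by a factor $e^{O(1)}$. So $\log L(\theta,\cdot)$ has bounded differences, and Lemma \ref{lem:coupling}(i) gives the first claim.

Let primes denote $\theta$-derivatives in a fixed unit direction. Write $A=A_\theta(Z,x)$, and let the index $x$ refer to the law $\PP_\theta(Z=z\mid X=x)=e^{A_\theta(z,x)}/L(\theta,x)$. Differentiating the finite sum $L=L(\theta,x)$ gives
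\begin{align*}
(\log L)'&=E_xA',\\
(\log L)''&=E_xA''+\Var_xA',\\
(\log L)'''&=E_xA'''+3\Cov_x(A',A'')+E_x(A'-E_xA')^3 .
\end{align*}
Since $A'$, $A''$ and $A'''$ are pair sums, every term is $O(M)$ by Lemma \ref{lem:coupling} and the Cauchy--Schwarz inequality. Mixed derivatives are bounded by polarization.
\end{proof}

\subsection{Identifiability}

The next lemma is the only place where (A3), (A4) and (A6) enter.

\begin{lemma}[Separation]\label{lem:sep}
There is $c>0$ such that, for large $M$ and all $\theta\in\Theta$,
\[
\PP\left(\frac{L(\theta)}{L(\theta^0)}\ge e^{-cM|\theta-\theta^0|^2}\right)\le2e^{-cM|\theta-\theta^0|^2}.
\]
\end{lemma}

\begin{proof}
Under $\PP_\theta$ every $Z_m$ has law $q$, because $\sum_kq_ka_m^\theta(k,l)=q_l$. Hence
\begin{equation}\label{eq:moments}
\begin{aligned}
\EE_\theta X_m&=\langle q,p_m\rangle,\\
\EE_\theta(X_{m-1}X_m)&=\langle q,p_{m-1}\rangle\langle q,p_m\rangle+\lambda_m(r)\Delta_m(q).
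\end{aligned}
\end{equation}
Put $u_m=\EE_\theta X_m-\EE X_m$ and $v_m=\EE_\theta(X_{m-1}X_m)-\EE(X_{m-1}X_m)$. The statistic
\[
T=\sum_{m=1}^M\sgn(u_m)X_m+\sum_{m=2}^M\sgn(v_m)X_{m-1}X_m
\]
is a pair sum, and $W:=\EE_\theta T-\EE T=\sum_m|u_m|+\sum_m|v_m|$. We first show that
\begin{equation}\label{eq:gap}
M|\theta-\theta^0|=O(W)\quad\text{for large }M.
\end{equation}
The matrix in (A3) has distinct rows and maps $q-q^0$ to $(0,u_{m_1},\dots,u_{m_{K-1}})$. So the sum of $|u_m|$ over an informative window is at least $\sigma_Q|q-q^0|$. Each marker lies in at most $L_Q$ windows, and summing over the informative ones gives $M|q-q^0|=O(W)$. Next, by \eqref{eq:moments},
\[
v_m=\big(\lambda_m(r)-\lambda_m(r^0)\big)\Delta_m(q^0)+O(|q-q^0|).
\]
For the markers counted in (A4), except at most $C$ that start a chromosome, the first term has modulus at least $\kappa_\Delta\kappa_de^{-d_{\rm up}r_{\rm ub}}|r-r^0|$. Summing over them gives $M|r-r^0|=O(W+M|q-q^0|)=O(W)$. This proves \eqref{eq:gap}.

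Let $G=\{T\le\EE T+W/2\}$. Apply Lemma \ref{lem:coupling}(i) with $t=W/2$ to $T$ under $\PP$ and to $-T$ under $\PP_\theta$. By \eqref{eq:gap}, both $\PP(G^c)$ and $\PP_\theta(G)$ are at most $e^{-2s}$, where $s=cM|\theta-\theta^0|^2$ for a suitable $c>0$. Since $G$ depends only on $X$,
\[
\PP\big(L(\theta^0)\le e^sL(\theta)\big)\le\PP(G^c)+e^s\,\PP_\theta(G)\le2e^{-s}.\qedhere
\]
\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Fix $\epsilon>0$. Choose a set $N$ of $O(M^K)$ points in $\Theta_\epsilon=\{\theta\in\Theta:|\theta-\theta^0|\ge\epsilon\}$ such that every point of $\Theta_\epsilon$ is within $1/M$ of $N$. By Lemma \ref{lem:smooth}, $\log L$ is $O(M)$-Lipschitz on $\Theta$. So if $\hat\theta_M\in\Theta_\epsilon$, then some $\theta\in N$ satisfies
\[
\log L(\theta)\ge\log L(\hat\theta_M)-O(1)\ge\log L(\theta^0)-O(1).
\]
For large $M$, this $O(1)$ term is at most $cM\epsilon^2\le cM|\theta-\theta^0|^2$. Lemma \ref{lem:sep} and a union bound over $N$ give
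\[
\PP\big(|\hat\theta_M-\theta^0|\ge\epsilon\big)=O\big(M^Ke^{-cM\epsilon^2}\big).
\]
This is summable in $M$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Central Limit Result}

We now work under the hypotheses of Theorem \ref{th:clt} and put
\[
S_M=\sqrt M\,\nabla\ell(\theta^0),\qquad H_M=-\nabla^2\ell(\theta^0).
\]
Differentiating $\sum_xL(\theta,x)=1$ twice gives $J_M=\EE H_M=\EE(S_MS_M^\top)$, so $J$ is positive semidefinite.

\begin{proposition}\label{prop}
We have $H_M\to J$ in probability and $S_M\Rightarrow\mathcal N(0,J)$.
\end{proposition}

\begin{proof}
Let $v$ be a unit vector and $t=M^{-1/6}$. For large $M$, Taylor's formula and the bound on the third derivatives in Lemma \ref{lem:smooth} give
\[
v^\top H_Mv=\frac{2\ell(\theta^0)-\ell(\theta^0+tv)-\ell(\theta^0-tv)}{t^2}+O(t).
\]
By the same lemma, the right side has standard deviation $O(M^{-1/2}t^{-2}+t)=O(M^{-1/6})$. Since $H_M$ is symmetric and $\EE H_M\to J$, the first claim follows.

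Fix $h\in\mathbb R^K$. For large $M$, Taylor's formula also gives
\begin{equation}\label{eq:lr}
\frac{L(\theta^0+h/\sqrt M)}{L(\theta^0)}
=\exp\Big(\langle h,S_M\rangle-\tfrac12h^\top H_Mh+O(|h|^3M^{-1/2})\Big).
\end{equation}
The left side has mean one and $H_M=O(1)$. So $\EE e^{\langle h,S_M\rangle}$ is bounded in $M$, for every $h$. Moreover, by the first claim, taking expectations in \eqref{eq:lr} gives
\[
1=\EE\Big[e^{\langle h,S_M\rangle}\big(e^{-h^\top Jh/2}+\xi_M\big)\Big],
\]
where the $\xi_M$ are uniformly bounded and tend to $0$ in probability. The contribution of $\xi_M$ has modulus at most $(\EE e^{\langle2h,S_M\rangle}\,\EE\xi_M^2)^{1/2}$, which tends to $0$. Thus $\EE e^{\langle h,S_M\rangle}\to e^{h^\top Jh/2}$, and the continuity theorem gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Suppose that $h^\top Jh=0$ for some $h\ne0$. By Proposition \ref{prop}, the ratio \eqref{eq:lr} then tends to $1$ in probability. Lemma \ref{lem:sep} with $\theta=\theta^0+h/\sqrt M$ yields $1\le2e^{-c|h|^2}$ in the limit. Replacing $h$ by a large multiple gives a contradiction. Hence $J$ is positive definite.

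By Theorem \ref{th:cons}, with probability tending to one $\hat\theta_M$ is an interior point of $\Theta$. In that case $\nabla\ell(\hat\theta_M)=0$, and so
\[
S_M=\bar H_M\sqrt M\,(\hat\theta_M-\theta^0),\qquad
\bar H_M=-\int_0^1\nabla^2\ell\big(\theta^0+t(\hat\theta_M-\theta^0)\big)\,dt .
\]
By Lemma \ref{lem:smooth}, $\bar H_M=H_M+O(|\hat\theta_M-\theta^0|)$, which tends to $J$ in probability. Since $S_M\Rightarrow\mathcal N(0,J)$, Slutsky's lemma gives the limit $\mathcal N(0,J^{-1})$.
\end{proof}

\begin{remark}[Diploid data]
Let $X_m\in\{0,1,2\}$ be the sum of the alleles of two independent haploid copies with the same parameter, and take the pair of ancestries as the hidden state. The transition probabilities are products of two factors $a_m^\theta$. The emission probabilities are free of $\theta$ and at least $\min\{\kappa_p,1-\kappa_p'\}^2$. So $A_\theta$ and its derivatives are again pair sums. The moments in \eqref{eq:moments} become $2\langle q,p_m\rangle$ and $4\langle q,p_{m-1}\rangle\langle q,p_m\rangle+2\lambda_m(r)\Delta_m(q)$, which only changes constants in Lemma \ref{lem:sep}. Nothing else about the model was used, so both theorems hold for diploid genotypes, without phasing.
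\end{remark}

\section{Discussion}

Avoiding the limiting log-likelihood also avoids a real obstacle, since Assumption \ref{ass} does not imply that this limit exists. Take $K=2$, $C=1$ and $d_m=1$. Let $p_m$ alternate between $(0.4,0.6)$ and $(0.01,0.02)$ on blocks of lengths $j!$, $j=1,2,\dots$. Assumption \ref{ass} holds, and $\PP(X_m=1\mid X_1,\dots,X_{m-1})$ lies between $p_{1,m}$ and $p_{2,m}$. The average conditional entropy $-\EE\ell(\theta^0)$ is therefore above $0.6$ infinitely often and below $0.1$ infinitely often. As $\ell(\theta^0)$ is bounded, it cannot converge almost surely. What always holds, by Lemma \ref{lem:sep} and the Borel--Cantelli lemma, is
\[
\limsup_{M\to\infty}\big(\ell(\theta)-\ell(\theta^0)\big)\le-c|\theta-\theta^0|^2\quad\text{almost surely, for each }\theta\in\Theta .
\]
Whenever the limiting log-likelihood exists, $\theta^0$ is thus its unique maximizer, which is the auxiliary Theorem 3 of \citet{heinzel}.

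The convergence of $J_M$ can be dispensed with as well. The sequence $J_M$ is bounded by Lemma \ref{lem:smooth}, and the proof of Theorem \ref{th:clt} applies along every subsequence on which it converges. For interior $\theta^0$, Assumption \ref{ass} alone therefore implies that the smallest eigenvalue of $J_M$ has a positive lower limit and that
\[
\sqrt M\,J_M^{1/2}(\hat\theta_M-\theta^0)\Longrightarrow\mathcal N(0,I_K).
\]

\citet{heinzel} also proposes a likelihood ratio test of the Admixture Model, which is the case $r=\infty$, and takes its null distribution from \citet{self} under further assumptions. The value $r=\infty$ is excluded by (A1), so that statement is not part of the two theorems, and we make no claim about it.

\end{document}
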